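\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{problem}{Problem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\EQ}{\mathbb{E}_{\mathbb{Q}}}
\newcommand{\OL}{O_{\Lambda}}
\newcommand{\oalpha}{\overline{\alpha}}
\newcommand{\ualpha}{\underline{\alpha}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Safe Feedback Motion Planning with a Control Contraction Metric:\\ Roadmap and Query Bounds Independent of the State Dimension}
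\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Control contraction metrics are used to keep an uncertain robot near a given plan. We show that they also bound the cost of finding the plan. Suppose that, on a sufficiently large ball around the safe set, the system has such a metric with rate $\lambda$ and gain $\kappa$, and that its input fields are Killing fields of total squared length at most $\beta^2$. For input bound $U$, clearance $\epsilon$ and a safe set of radius $R\ge2\epsilon$, let
\[
H=\Big(\frac{\beta U}{\lambda\epsilon}+D\Big)^2+(1+D)\log\frac R\epsilon,\qquad D=\frac{\kappa\beta^2}{\lambda}.
\]
From $e^{CH}$ random rollouts, with $C$ an absolute constant, we build a roadmap that with high probability approximates every plan of every duration. Each path in it can be executed under bounded matched uncertainty, using additional input equal to the uncertainty bound plus $2\kappa\beta\epsilon$. The size of the roadmap depends neither on the state dimension nor on derivative bounds for the dynamics or the metric. Derivative bounds affect only the number of integration steps, and do so polynomially. When $D\ge1$, $\kappa\beta\epsilon\le U$ and $R\ge20\epsilon$, every planner with query access to the safe and goal sets needs $e^{cH}$ queries in the worst case.
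\end{abstract}

\section{Introduction}\label{sec:intro}

A robot with flexible links, a soft body or a suspended cable has few actuators and many states. Its safety can depend on all of those states, and an accurate model becomes larger and stiffer as more modes are retained. Contraction theory addresses the tracking part of this problem. A control contraction metric (CCM)~\cite{MS} yields tubes around any feasible trajectory~\cite{Singh,Zhao}. Lakshmanan, Gahlawat and Hovakimyan~\cite{LGH} combined a CCM with $\mathcal L_1$-adaptive control to obtain tubes of adjustable width under matched uncertainty. Their framework leaves the search for the trajectory to an external planner, and they name fast planning on a reduced model as future work. We ask how small such a model can be if it must lose no safe plan and admit no plan that the robot cannot follow.

Kinodynamic planners with completeness guarantees use grids or samples in the state space~\cite{DXCR,SST,Kleinbort,KinoPAX,Moncton}. The usual analyses count cells or compare volumes of balls, which gives bounds exponential in the state dimension $n$, and they rely on Lipschitz constants of the dynamics. Symbolic models of incrementally stable or stabilizable systems~\cite{PGT,Tabuada} also grid the state space. Planning on a chosen low-order model~\cite{FaSTrack} avoids this cost. The tracking error is then fixed by the model mismatch, and feasible motions can be lost.

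The closest earlier results are the abstractions by mode sequences in~\cite{LGG,ZAG}, whose size does not depend on $n$. They require a system that is incrementally stable without feedback and has finitely many modes, switched at a fixed period. The state is then nearly determined by the recent modes. This fails for a system that has a CCM but is unstable. Moreover, no fixed switching period captures all bounded inputs of an arbitrarily stiff system. Entropies and widths of reachable sets of infinite-dimensional systems have been estimated on finite horizons~\cite{Shirikyan,ZFB}, but those estimates do not provide a planner.

In this paper we show that three constants of the CCM, together with the input bound, the clearance and the radius of the safe set, bound the complexity of safe planning. The planner simulates a fictitious \emph{leader} driven only by noise in the input channel. A \emph{follower} with bounded input chases the leader, using a law that rejects matched uncertainty. We prove that the follower stays near any prescribed plan segment with a probability that has a lower bound independent of dimension and stiffness. The proof rests on the Killing condition assumed in~\cite{LGH}, which removes all curvature terms from the effect of input noise on the Riemannian energy. Joining rollouts gives a finite model with $CH$ bits of state, valid for all obstacles, goals and horizons. In the parameter range stated in the abstract, this number of bits is optimal up to an absolute factor.

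Several ingredients are known. Aiming at a guide is due to Krasovskii and Subbotin~\cite{KS}, and stochastic guides appear in~\cite{Averboukh}. Mean-square bounds for noisy contracting systems are given in~\cite{PTS}. The change of measure between noise and control underlies path integral control~\cite{MPPI}. Relations between small-ball probabilities and covering numbers are classical~\cite{KL}, and so is the scale-by-scale covering of attractors~\cite{CV}. To our knowledge, the sampling bound for CCMs, the resulting planner and its optimality are new.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:prelim} the contraction assumption. Section~\ref{sec:design} describes the planner and Section~\ref{sec:analysis} gives its guarantees. Section~\ref{sec:examples} contains examples, including those behind the lower bound.

\subsection*{Notation}
The Euclidean norm and the induced matrix norm are written $\norm{\cdot}$. The derivative of $M$ along a vector $v$ is $\partial_vM$, the Jacobian of a vector field $X$ is $X_x$, and $[X,Y]=Y_xX-X_xY$. The columns of $B$ are $b_1,\dots,b_m$. The letters $C$ and $c$ denote positive \emph{absolute} constants, which may change between occurrences. Logarithms are natural.

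\section{Problem Statement}\label{sec:problem}

The robot obeys
\begin{equation}\label{eq:system}
\dot x=f(x)+B(x)\big(u+h(t,x)\big),\qquad x(0)=x_0,
\end{equation}
where $x\in\R^n$, $u\in\R^m$, and the known functions $f$ and $B$ are continuously differentiable. Setting $h=0$ gives the \emph{nominal} dynamics.

Distances are measured in a smooth metric $M$ with $\ualpha I\preceq M(x)\preceq\oalpha I$ on $\R^n$, where $\ualpha>0$. We write $d$ for its Riemannian distance and put
\[
\Omega(\rho,x)=\{y: d(x,y)\le\rho\},\qquad \Ball_\rho=\Omega(\rho,x_0).
\]
Fix a safe set $\mathcal X$, a goal set $\mathcal G$, an input bound $U\ge0$ and a clearance $\epsilon>0$.

\begin{assumption}\label{as:sets}
We have $\mathcal X\subset\Ball_R$ for a known $R\ge2\epsilon$. The sets $\mathcal X$ and $\mathcal G$ are accessed through queries, each of which asks whether a ball $\Omega(\rho,x)$, $\rho\ge0$, is contained in one of them.
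\end{assumption}

\begin{assumption}\label{as:h}
The uncertainty is measurable in $t$, continuous in $x$, and satisfies $\norm{h(t,x)}\le\Delta_h$ for a known $\Delta_h$.
\end{assumption}

\begin{definition}\label{def:plan}
A \emph{plan} is a nominal trajectory $x^\star:[0,T]\to\Ball_R$ that starts at $x_0$ and has a measurable input with $\norm{u^\star(t)}\le U$. The duration $T$ is arbitrary. The plan has \emph{clearance} $\epsilon$ if $\Omega(\epsilon,x^\star(t))\subset\mathcal X$ for all $t\in[0,T]$ and $\Omega(\epsilon,x^\star(T))\subset\mathcal G$.
\end{definition}

\begin{problem}\label{prob}
Do one of the following.
\begin{enumerate}
\item Return a feedback law and a time $T$ such that, for every admissible $h$, every solution of~\eqref{eq:system} stays in $\mathcal X$ on $[0,T]$ and satisfies $x(T)\in\mathcal G$.
\item Report correctly that no plan has clearance $\epsilon$.
\end{enumerate}
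\end{problem}

\begin{remark}\label{rem:game}
The second answer also excludes every sampled-data controller with $\norm u\le U+\Delta_h$ that achieves clearance $\epsilon$ for all $h$. This is immediate if $\Delta_h=0$. Otherwise define $h(t)=-\Delta_hu(t)/(U+\Delta_h)$ successively on the sampling intervals. Then $\norm{u+h}\le U$, so the closed-loop trajectory would be a plan with clearance $\epsilon$.
\end{remark}

\section{Preliminaries on Contraction Theory}\label{sec:prelim}

We use the strong CCM conditions in the multiplier form of~\cite[Sec.~III-A]{MS}. Let
\[
S=\partial_fM+Mf_x+f_x^\top M .
\]

\begin{assumption}\label{as:ccm}
There are $\lambda,\beta>0$ and $\kappa\ge0$ such that, on $\Ball_{25R}$,
\begin{subequations}
\begin{align}
&S\preceq-2\lambda M+2\kappa MBB^\top M,\label{eq:ccm}\\
&\partial_{b_i}M+M(b_i)_x+(b_i)_x^\top M=0,\qquad i=1,\dots,m,\label{eq:killing}\\
&\tr(B^\top MB)\le\beta^2.\label{eq:trace}
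\end{align}
\end{subequations}
\end{assumption}

Condition~\eqref{eq:killing} says that the input fields are Killing fields. Condition~\eqref{eq:ccm} allows the drift to be unstable and bounds it from one side only.

\begin{remark}
In~\cite{LGH} the form $S+2\lambda'M$ is only required to be nonpositive on $\ker B^\top M$, while $f$, $B$, the left inverse $B^\dagger$ and the first derivatives of the data are bounded. If these conditions hold on $\Ball_{25R}$, they imply~\eqref{eq:ccm} with $\lambda=\lambda'/2$. To see this, split a vector as $\zeta=a+b$ with $b=B(B^\top MB)^{-1}B^\top M\zeta$. Then $B^\top Ma=0$ and $\norm b\le\norm{B^\dagger}\norm{B^\top M\zeta}/\ualpha$. Hence
\[
\zeta^\top(S+2\lambda'M)\zeta\le K_0\norm\zeta\norm{B^\top M\zeta},
\]
where $K_0$ depends only on those bounds and on $\lambda',\ualpha,\oalpha$. Young's inequality gives~\eqref{eq:ccm} with $\kappa=K_0^2/(8\lambda'\ualpha)$.
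\end{remark}

The Riemannian energy is $\En=d^2$. For each ordered pair $(y,x)$ fix a minimizing geodesic $\gamma:[0,1]\to\R^n$ from $y$ to $x$, and define
\begin{equation}\label{eq:p}
p(y,x)=B(x)^\top M(x)\gamma_s(1)\in\R^m .
\end{equation}
If $x,y\in\Ball_{11R}$, then $\gamma$ lies in $\Ball_{22R}$. The inner product of a Killing field with the velocity of a geodesic is constant. Together with~\eqref{eq:trace}, this gives
\begin{equation}\label{eq:clairaut}
B(\gamma(s))^\top M(\gamma(s))\gamma_s(s)=p(y,x)\quad\text{for all }s,\qquad\norm{p(y,x)}\le\beta\,d(y,x).
\end{equation}
Geodesics need not be unique, and we never differentiate $\En$.

\section{Contraction Theory Based Planning}\label{sec:design}

The design uses the constants
\begin{equation}\label{eq:constants}
\tau=\frac5\lambda,\qquad \bar U=U+\kappa\beta\epsilon,\qquad D=\frac{\kappa\beta^2}\lambda,\qquad
H=\Big(\frac{\beta\bar U}{\lambda\epsilon}\Big)^2+(1+D)\log\frac R\epsilon .
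\end{equation}
The window $[0,\tau]$ is divided into $J$ steps of length $\theta=\tau/J$, with sample times $t_j=j\theta$.

\subsection{Tracking law}
For a reference point $y$ and an authority $A\ge0$, let
\begin{equation}\label{eq:law}
k_A(y,x)=-A\,\frac{p(y,x)}{\norm{p(y,x)}},
\end{equation}
with $k_A=0$ when $p=0$. The law is evaluated at sample times and held for one step. We use it both to generate trajectories and to execute them.

\subsection{Noise-driven rollouts}
A \emph{rollout from $q$ with scale $\delta$ and authority $A$} runs two copies of the nominal system, a leader $y$ and a follower $x$. Both start at $q$. On $[t_j,t_{j+1})$ their respective inputs are
\begin{equation}\label{eq:rollout}
v_j=\frac{\sigma}{\sqrt\theta}\,\xi_j,\qquad u_j=k_A\big(y(t_j),x(t_j)\big),\qquad\text{where }\sigma=\frac{\delta}{100\beta\sqrt\tau},
\end{equation}
and the $\xi_j$ are independent and uniform on $\{-1,1\}^m$. The rollout ends at time $\tau$, or at the first sample time at which either state is outside $\Ball_{11R}$. Its output is the follower trajectory. The large input of the leader is never applied to the robot.

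\subsection{The roadmap}\label{sec:roadmap}
Put $\delta_\ast=\epsilon/60$ and begin with the single vertex $x_0$. From each unprocessed vertex, run $N$ independent rollouts with scale $\delta_\ast$ and authority $\bar U$. Each output becomes an outgoing edge, as follows.
\begin{enumerate}
\item If the output has a sample point outside $\Ball_{3R/2}$, cut it at the first such point. An edge that is cut, or that ends before time $\tau$, has no head.
\item Otherwise, if an existing vertex is within distance $\delta_\ast/2$ of the endpoint, make that vertex the head. If there is none, create a vertex at the endpoint and make it the head.
\end{enumerate}
The construction stops when all vertices have been processed. It uses neither $\mathcal X$ nor $\mathcal G$.

A \emph{path} $\pi$ is a sequence of consecutive edges from $x_0$, the last of which may be traversed only up to one of its sample times. We regard $\pi$ as a function of time. It jumps by at most $\delta_\ast/2$ at multiples of $\tau$, and our bounds apply to both of its values there.

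\subsection{Step size and number of rollouts}\label{sec:params}
Let $\Lambda\ge2$ bound the quantities
\[
\norm f,\quad\norm{f_x},\quad\norm B,\quad\norm{\partial_vB},\quad\norm{\partial_vM}\qquad(\norm v=1)
\]
on $\Ball_{25R}$, and also the numbers $m,\oalpha,1/\ualpha,\lambda,1/\lambda,\beta,1/\beta,\kappa,U,\Delta_h,R,1/\epsilon$. For a failure probability $\eta\in(0,1)$, take
\begin{equation}\label{eq:params}
J=\lceil\Lambda^{C_1}\rceil,\qquad N=\big\lceil e^{C_2H}\log(2/\eta)\big\rceil,
\end{equation}
where $C_1$ and $C_2$ are sufficiently large absolute constants. The constant $\Lambda$ enters only through $J$.

\section{Performance Analysis}\label{sec:analysis}

Throughout this section Assumptions~\ref{as:sets}, \ref{as:h} and~\ref{as:ccm} hold, and the parameters are chosen as in~\eqref{eq:params}. We first bound the probability that one rollout follows a prescribed trajectory. This bound limits the number of distinguishable trajectories, and hence the size of the roadmap. The proofs are in Appendix~\ref{app:main}.

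A \emph{$U'$-segment} is a nominal trajectory $z:[0,t_{J'}]\to\Ball_{2R}$, $0\le J'\le J$, whose input is measurable with norm at most $U'$. Given a scale $\delta$, a curve $x$ \emph{$r$-follows} $z$ if it is defined on $[0,t_{J'}]$ and
\[
d(x(t),z(t))\le5r\delta\ \text{ on }[0,t_{J'}],\qquad d(x(\tau),z(\tau))\le r\delta/8\ \text{ if }J'=J .
\]

\begin{lemma}\label{lem:smallball}
Let $\epsilon/240\le\delta\le2R$, $0\le U'\le\bar U$ and $U'+9\kappa\beta\delta\le A\le\bar U+18\kappa\beta R$. Let $z$ be a $U'$-segment with $d(q,z(0))\le\delta$. A rollout from $q$ with scale $\delta$ and authority $A$ then $1$-follows $z$ with probability at least $e^{-\ell(U',\delta)}$, where
\[
\ell(U',\delta)=10^6\left[\Big(\frac{\beta U'}{\lambda\delta}\Big)^2+D+1\right].
\]
\end{lemma}

Let $\mathcal R$ be the set of states reached at the times $0,\tau,2\tau,\dots$ by nominal trajectories from $x_0$ whose inputs have norm at most $\bar U$ and which have stayed in $\Ball_{2R}$.

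\begin{lemma}\label{lem:cover}
\textup{(i)} Fix $q$, and let $\delta$ and $U'$ be as in Lemma~\ref{lem:smallball}. Among the $U'$-segments starting in $\Omega(\delta,q)$ one can select at most $e^{\ell(U',\delta)}$, so that each such segment is $2$-followed by a selected one.

\textup{(ii)} The set $\mathcal R$ is covered by $e^{CH}$ balls of radius $\delta_\ast/4$.
\end{lemma}

These lemmas yield the main result.

\begin{theorem}\label{thm:roadmap}
Under Assumptions~\ref{as:sets}, \ref{as:h} and~\ref{as:ccm}, the roadmap has the following properties.
\begin{enumerate}
\item[\textup{(i)}] It has at most $e^{CH}$ vertices. The number of edges, which equals the number of rollouts, is at most $e^{CH}\log(2/\eta)$.
\item[\textup{(ii)}] With probability at least $1-\eta$, simultaneously for all plans $x^\star:[0,T]\to\Ball_R$, there is a path $\pi$ with $d(\pi(t),x^\star(t))\le\epsilon/4$ on $[0,T]$.
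\item[\textup{(iii)}] For any path $\pi$, apply to~\eqref{eq:system} the law $k_A(\pi(t_j),x(t_j))$ with $A=U+\Delta_h+2\kappa\beta\epsilon$. For every admissible $h$, every solution satisfies $x(t)\in\Omega(\epsilon/4,\pi(t))$ for the whole duration of $\pi$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:planner}
Under the same assumptions, a graph search on the roadmap solves Problem~\ref{prob} with probability at least $1-\eta$. Including the construction, it uses at most
\[
\Lambda^{C}e^{CH}\log(2/\eta)
\]
one-step simulations, geodesic computations and set queries. Any law it returns is correct and has input norm at most $U+\Delta_h+2\kappa\beta\epsilon$. On the event in Theorem~\ref{thm:roadmap}\textup{(ii)}, it arrives no later than any plan with clearance $\epsilon$.
\end{theorem}

The term in $H$ of order $\epsilon^{-2}$ comes from allowing arbitrary measurable inputs. For a library of motion primitives the bound is polynomial in $1/\epsilon$.

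\begin{corollary}\label{cor:library}
Let $L$ input signals on $[0,\tau]$ be given, each constant on the steps and of norm at most $\Lambda$. In Definition~\ref{def:plan}, require instead that $u^\star$ be a concatenation of these signals, and put $U=0$. Add a uniformly chosen signal to both inputs in each rollout, and add the same signal to the feedback when that edge is executed. Then Theorems~\ref{thm:roadmap} and~\ref{thm:planner} hold with $e^{CH}$ replaced by
\[
e^{CD^2}(R/\epsilon)^{C(1+D+\log L)} .
\]
Their input bound now applies to the feedback term.
\end{corollary}

Finally, the exponent $H$ is optimal up to an absolute factor.

\begin{theorem}\label{thm:lower}
Let $\lambda,\kappa,\beta,U,R,\epsilon>0$ satisfy $D\ge1$, $\kappa\beta\epsilon\le U$ and $R\ge20\epsilon$. For suitable $n$ and $m$, there is a linear system with $\Delta_h=0$ that satisfies Assumption~\ref{as:ccm} with $M=I$ and has the following properties.
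\begin{enumerate}
\item[\textup{(i)}] Every randomized algorithm that solves Problem~\ref{prob} with probability at least $1/2$ makes at least $e^{cH}$ queries in the worst case, even if it knows the dynamics.
\item[\textup{(ii)}] Consider any roadmap in which paths change edges at the multiples of a fixed period. If its paths approximate all plans to within $\epsilon/4$, then it has at least $e^{cH}$ edges.
\end{enumerate}
\end{theorem}

\subsection*{Discussion}

A grid with the required resolution has on the order of $(R/\epsilon)^n$ cells. In our bound, $n$ is replaced by a multiple of $1+D$, at the price of a second factor that depends on $\beta\bar U/(\lambda\epsilon)$. Here $D$ compares the feedback gain with the contraction rate. The second ratio compares the clearance with the distance the input can move the state in one contraction time. The new bound is the smaller one when $n\log(R/\epsilon)>CH$.

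Theorem~\ref{thm:roadmap} is planner-agnostic in the sense of~\cite{LGH}. One roadmap serves all environments, and any graph search may be run on it. By Remark~\ref{rem:game}, this architecture competes with all sampled-data feedback strategies, up to the clearance $\epsilon$ and the input margin $2\kappa\beta\epsilon$.

To express the result in Euclidean terms, note that a Euclidean clearance $\rho$ gives clearance $\epsilon=\sqrt{\ualpha}\,\rho$, and that one may take $\beta^2=m\oalpha\sup\norm B^2$.

The result has limitations. The metric must be valid on $\Ball_{25R}$, obstacles included, and its constants may themselves grow with $n$ in a given family of models. We count exact simulation steps and minimizing geodesics as elementary operations, and their cost depends on $n$. For a constant metric, geodesics are straight lines. The law~\eqref{eq:law} switches at the sampling rate, and we claim no delay margin for it. Our absolute constants are large, so the theorems describe scaling and do not establish practical speed.

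\section{Illustrative Examples}\label{sec:examples}

The first example is a family of models to which the bounds apply uniformly. The next two account for the two terms of $H$. The last shows that controllability and a Lipschitz bound do not suffice. In all of them $M=I$, and $\mathbb C^K$ is identified with $\R^{2K}$.

\subsection{Flexible structures with arbitrarily many modes}
Let $B$ be constant and $f(x)=A_0x+g(x)+B\phi(x)$, where
\[
A_0+A_0^\top\preceq-4\lambda I,\qquad g_x+g_x^\top\preceq0,\qquad\norm{\phi_x}\le L_\phi .
\]
The matrix $A_0$ may contain any number of damped modes of any frequency. The term $g$ is an arbitrarily stiff nonlinear dissipation, and $\phi$ may destabilize the system. Since
\[
2\zeta^\top B\phi_x\zeta\le2\lambda\norm\zeta^2+\frac{L_\phi^2}{2\lambda}\norm{B^\top\zeta}^2,
\]
Assumption~\ref{as:ccm} holds with $\kappa=L_\phi^2/(4\lambda)$ and $\beta^2=\tr(B^\top B)$. As long as $\lambda$, $L_\phi$ and $\beta$ remain valid, adding modes does not change the bound on the size of the roadmap.

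\subsection{A bank of oscillators}\label{sec:osc}
Suppose $\mu:=\beta U/(\lambda\epsilon)\ge9$. Let $K$ be the largest odd integer not exceeding $(\mu/9)^2$, so that $K\ge\mu^2/243$. Consider the single-input system on $\mathbb C^K$
\[
\dot x_j=\lambda(2\pi\mathrm ij-1)x_j+\beta K^{-1/2}u,\qquad|j|<K/2,\qquad x(0)=0 .
\]
Here $S=-2\lambda I$, so Assumption~\ref{as:ccm} holds for every $\kappa\ge0$.

For $a\in\{-1,1\}^K$, let $a(s)$ take the value $a_l$ on $[l/K,(l+1)/K)$, $0\le l<K$. Apply $u(t)=Ue^{-\lambda t}a(\lambda t)$ up to time $1/\lambda$. The solution is
\[
x^a_j(t)=\frac{\mu\epsilon}{\sqrt K}\,e^{(2\pi\mathrm ij-1)\lambda t}\int_0^{\lambda t}e^{-2\pi\mathrm ijs}a(s)\,ds .
\]
Bessel's inequality gives $\norm{x^a(t)}\le\mu\epsilon/\sqrt K<16\epsilon$.

The $j$th Fourier coefficient of a step function with values $c_l$ on these intervals has modulus
\[
\Big|\frac{\sin(\pi j/K)}{\pi j/K}\Big|\cdot\Big|\frac1K\sum_lc_le^{-2\pi\mathrm ijl/K}\Big| .
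\]
The first factor, read as $1$ for $j=0$, is at least $2/\pi$. If $a$ and $a'$ differ in at least $K/4$ places, then $\norm{a-a'}\ge\sqrt K$, and the discrete Parseval identity yields
\[
\norm{x^a(1/\lambda)-x^{a'}(1/\lambda)}\ge\frac2{\pi e}\,\frac{\mu\epsilon}{\sqrt K}\,\frac{\norm{a-a'}}{\sqrt K}\ge\frac{18}{\pi e}\,\epsilon>2\epsilon .
\]
By Hoeffding's inequality, a Hamming ball of radius $K/4$ contains at most a fraction $e^{-K/8}$ of all sign vectors. A greedy choice therefore gives at least $e^{K/8}$ vectors that pairwise differ in at least $K/4$ places. For $R\ge20\epsilon$, we obtain at least $e^{\mu^2/1944}$ plans of equal duration in $\Ball_{R-\epsilon}$ whose endpoints are more than $2\epsilon$ apart.

\subsection{Integrators}\label{sec:int}
Let $k=\lfloor D\rfloor\ge1$ and $\dot x=\beta k^{-1/2}u$ on $\R^k$. Then $S=0$, and Assumption~\ref{as:ccm} holds because $\kappa\beta^2/k\ge\lambda$. If $U>0$, every point of $\Ball_{R-\epsilon}$ is the endpoint of a straight plan, and these plans can be given a common duration. For $R\ge20\epsilon$, a volume comparison gives at least
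\[
\Big(\frac{R-\epsilon}{2\epsilon}\Big)^k\ge\max\big\{9,\,(R/\epsilon)^{D/4}\big\}
\]
endpoints that are more than $2\epsilon$ apart.

\subsection{Undamped oscillators}
Consider $\dot x_j=\mathrm i\omega_jx_j+K^{-1/2}u$ on $\mathbb C^K$, with $x_j(0)=K^{-1/2}$ and rationally independent $\omega_j\in(0,1]$. This system is controllable, has Lipschitz constant at most $1$, and satisfies~\eqref{eq:killing} and~\eqref{eq:trace} with $\beta=1$. Its unforced trajectory is dense in the torus $|x_j|=K^{-1/2}$. By the choice of sign vectors above, that torus contains at least $e^{K/8}$ points at mutual distance at least $1$. With $R=3$ and $\epsilon=1/4$, the query argument in the proof of Theorem~\ref{thm:lower} shows that $e^{K/8}/2-1$ queries are needed. Thus, without~\eqref{eq:ccm}, the complexity can be exponential in $n$.

\section{Conclusion and Future Work}

Under the strong CCM conditions, safe feedback motion planning with matched uncertainty reduces to search in a graph with $e^{CH}$ vertices. The exponent involves only the constants of the metric, the input bound, the clearance and the radius of the safe set. It is optimal up to an absolute factor in the range of Theorem~\ref{thm:lower}. We do not know whether a bound independent of stiffness holds without the Killing condition, or when the follower must have limited bandwidth. It would also be useful to minimize $H$ when the metric is synthesized.

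\appendix
\section*{\LARGE Appendix}

\section{Technical Results}\label{app:tech}

We write $\OL(a)$ for a quantity whose norm is at most $\Lambda^Ca$. By the choice of $C_1$ in~\eqref{eq:params}, each of the finitely many terms $\OL(\theta^{1/2})$ below is smaller than any fixed negative power of $\Lambda$ that we require.

\begin{lemma}\label{lem:step}
Let $y,x\in\Ball_{11R}$, let $\gamma$ be the chosen geodesic from $y$ to $x$, and put $p=p(y,x)$. Let $v,u$ be constant inputs, one of them $\OL(1)$ and the other $\OL(\theta^{-1/2})$. Let $y^+$ and $x^+$ be the nominal states reached from $y$ and $x$ in time $\theta$ under $v$ and $u$, respectively. Then, with $w=u-v$,
\begin{equation}\label{eq:step}
\En(y^+,x^+)\le(1-2\lambda\theta)\En(y,x)+2\theta\big(p^\top w+\kappa\norm p^2\big)+\theta^2w^\top Gw+\OL(\theta^{3/2}).
\end{equation}
Here $G=\int_0^1(B^\top MB)(\gamma(s))\,ds$ is positive semidefinite and $\tr G\le\beta^2$. An input that is $\OL(1)$ may also be measurable, in which case it is replaced in $w$ by its mean over the step.
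\end{lemma}

\begin{proof}
For $s\in[0,1]$, define the vector fields $X=f+B(v+sw)$ and $Y=Bw$. Let $\varphi(s,t)$ be the integral curve of $X$ that starts at $\gamma(s)$. Both $X$ and $X_x$ are $\OL(\theta^{-1/2})$ on $\Ball_{25R}$. Hence, for $0\le t\le\theta$, we have $\varphi=\gamma+\OL(\theta^{1/2})$, and $\varphi$ stays in $\Ball_{25R}$.

The tangent $\zeta=\partial_s\varphi$ satisfies $\dot\zeta=X_x\zeta+Y$, so $\zeta=\gamma_s+\OL(\theta^{1/2})$. By~\eqref{eq:clairaut},
\begin{equation}\label{eq:a1}
\zeta^\top M\zeta=\En(y,x)+\OL(\theta^{1/2}),\qquad B^\top M\zeta=p+\OL(\theta^{1/2}).
\end{equation}
By~\eqref{eq:killing}, $\partial_XM+MX_x+X_x^\top M=S$ regardless of the size of the inputs. Differentiating in time therefore gives
\begin{align}
\partial_t(\zeta^\top M\zeta)&=\zeta^\top S\zeta+2\zeta^\top MY,\label{eq:a2}\\
\partial_t(\zeta^\top MY)&=Y^\top MY+\zeta^\top SY+\zeta^\top M[X,Y].\label{eq:a3}
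\end{align}
We have $[X,Y]=[f,Bw]+[Bv,Bu]$. This is $\OL(\theta^{-1/2})$, because one of $u$ and $v$ is $\OL(1)$. The term $\zeta^\top SY$ is also $\OL(\theta^{-1/2})$. So is the difference between the values of $Y^\top MY$ at $\varphi(s,t)$ and at $\gamma(s)$. At $t=0$ we have $\zeta^\top MY=p^\top w$ exactly, by~\eqref{eq:clairaut}. Integrating~\eqref{eq:a3} gives
\[
\zeta^\top MY=p^\top w+t\,w^\top(B^\top MB)(\gamma(s))\,w+\OL(\theta^{1/2}).
\]
By~\eqref{eq:ccm} and~\eqref{eq:a1},
\[
\zeta^\top S\zeta\le-2\lambda\En(y,x)+2\kappa\norm p^2+\OL(\theta^{1/2}).
\]
Insert these two estimates in~\eqref{eq:a2} and integrate over $t\in[0,\theta]$ and $s\in[0,1]$. The energy of the curve $\varphi(\cdot,\theta)$ is then at most the right side of~\eqref{eq:step}. This curve joins $y^+$ to $x^+$, which proves~\eqref{eq:step}.

Finally, a measurable input of size $\OL(1)$ with mean $\bar u$ moves $x$ to $x+\theta(f(x)+B(x)\bar u)+\OL(\theta^2)$. Replacing it by $\bar u$ therefore changes the endpoint, and the energy, by $\OL(\theta^2)$.
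\end{proof}

\begin{lemma}\label{lem:tilt}
Let $\mathbb P$ be the uniform law of $(\xi_0,\dots,\xi_{J-1})\in\{-1,1\}^{mJ}$. Let $\mathbb Q$ be a law under which, given $\xi_0,\dots,\xi_{j-1}$, the coordinates of $\xi_j$ are independent with mean vector $\nu_j$. If an event $\mathcal A$ has $\mathbb Q(\mathcal A)\ge1/2$, then
\[
\mathbb P(\mathcal A)\ge\frac14\exp\Big(-2\,\EQ\sum_j\norm{\nu_j}^2\Big).
\]
\end{lemma}

\begin{proof}
A sign with mean $a$ has relative entropy at most $a^2$ with respect to a fair sign, since $\log(1\pm a)\le\pm a$. The chain rule gives $\mathrm{KL}(\mathbb Q\|\mathbb P)\le\EQ\sum_j\norm{\nu_j}^2$. The data processing inequality, applied to the indicator of $\mathcal A$, gives
\[
\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(\mathcal A)\log\frac1{\mathbb P(\mathcal A)}-\log2 .
\]
Combining the two proves the claim.
\end{proof}

\section{Main Results}\label{app:main}

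\begin{proof}[Proof of Lemma~\ref{lem:smallball}]
We bias the noise so that the leader tracks $z$. The follower then rejects the bias as it would a matched uncertainty, and Lemma~\ref{lem:tilt} accounts for the cost of the bias.

Write $z_j,y_j,x_j$ for the states at time $t_j$, and put
\[
E_j=\En(z_j,y_j),\qquad E'_j=\En(y_j,x_j),\qquad p_j=p(z_j,y_j),\qquad p'_j=p(y_j,x_j).
\]
Then $E_0\le\delta^2$ and $E'_0=0$. Let $j^\ast$ be the first index at which $E_j>16\delta^2$, or $E'_j>\delta^2/256$, or $j=J'$. For $j<j^\ast$ all three states lie in $\Ball_{11R}$. Thus the rollout continues and Lemma~\ref{lem:step} applies.

\emph{The biased law.} Let $\bar u_j$ be the mean input of $z$ on step $j$. Set
\[
w_j=\bar u_j-2\kappa p_j\quad\text{for }j<j^\ast,\qquad w_j=0\quad\text{for }j\ge j^\ast .
\]
By~\eqref{eq:clairaut}, $\norm{w_j}\le U'+8\kappa\beta\delta$. Let $\mathbb Q$ be the law in Lemma~\ref{lem:tilt} with $\nu_j=\sqrt\theta\,w_j/\sigma$. It is well defined because $\nu_j=\OL(\theta^{1/2})$. Given the past, $v_j$ has mean $w_j$ and covariance at most $(\sigma^2/\theta)I$ under $\mathbb Q$.

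\emph{One step.} Let $j<j^\ast$, and apply Lemma~\ref{lem:step} to the pairs $(z_j,y_j)$ and $(y_j,x_j)$. In both cases $G$ and the bounded input are determined by the past. The conditional expectation of the last two terms of~\eqref{eq:step} is therefore at most
\[
\theta\sigma^2\beta^2+\OL(\theta^{3/2})\le a:=2\theta\sigma^2\beta^2 .
\]
For the first pair, $p_j^\top(w_j-\bar u_j)+\kappa\norm{p_j}^2=-\kappa\norm{p_j}^2$. For the second,
\[
p_j'^\top(u_j-w_j)+\kappa\norm{p'_j}^2\le\norm{p'_j}\Big(-A+U'+8\kappa\beta\delta+\frac{\kappa\beta\delta}{16}\Big)\le0 .
\]
Consequently,
\begin{align}
\EQ[E_{j+1}\mid\xi_0,\dots,\xi_{j-1}]&\le(1-2\lambda\theta)E_j-2\kappa\theta\norm{p_j}^2+a,\label{eq:b1}\\
\EQ[E'_{j+1}\mid\xi_0,\dots,\xi_{j-1}]&\le E'_j+a.\label{eq:b2}
\end{align}

\emph{Success under $\mathbb Q$.} By~\eqref{eq:rollout}, $Ja=2\cdot10^{-4}\delta^2$. Summing~\eqref{eq:b1} and~\eqref{eq:b2} up to the stopping index gives
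\begin{equation}\label{eq:b3}
\EQ E_{j^\ast}+2\kappa\,\EQ\sum_{j<j^\ast}\theta\norm{p_j}^2\le\delta^2+Ja,\qquad\EQ E'_{j^\ast}\le Ja .
\end{equation}
Moreover, the numbers $e_j=\EQ[E_j\mathbf 1_{\{j^\ast\ge j\}}]$ satisfy $e_{j+1}\le(1-2\lambda\theta)e_j+a$. If $J'=J$, this gives $e_J\le e^{-10}\delta^2+Ja$. By Markov's inequality, each of the events
\[
\{E_{j^\ast}>16\delta^2\},\qquad\{E'_{j^\ast}>\delta^2/256\},\qquad\{j^\ast=J,\ E_J>\delta^2/256\}
\]
has $\mathbb Q$-probability less than $0.07$.

Let $\mathcal A$ be the event that none of them occurs, so that $\mathbb Q(\mathcal A)>1/2$. On $\mathcal A$ we have $j^\ast=J'$ and $d(z_j,x_j)\le4\delta+\delta/16$ for all $j\le J'$. If $J'=J$, we also have $d(z_J,x_J)\le\delta/8$. Both $z$ and the follower move by $\OL(\theta)$ in one step. Hence the rollout $1$-follows $z$ on $\mathcal A$.

\emph{Cost of the bias.} By~\eqref{eq:b3},
\[
\EQ\sum_j\norm{\nu_j}^2\le\frac1{\sigma^2}\Big(2U'^2\tau+8\kappa^2\,\EQ\sum_{j<j^\ast}\theta\norm{p_j}^2\Big)
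\le\frac{2U'^2\tau+8\kappa\delta^2}{\sigma^2}
=10^4\left[50\Big(\frac{\beta U'}{\lambda\delta}\Big)^2+40D\right].
\]
Lemma~\ref{lem:tilt} now gives $\mathbb P(\mathcal A)\ge e^{-\ell(U',\delta)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
(i) Select segments $z^1,z^2,\dots$ successively. At each stage, take a segment of greatest duration among those not $2$-followed by a selected one. This is possible because there are finitely many durations, and the selected durations do not increase.

If one curve $1$-followed both $z^i$ and $z^k$ with $i<k$, the triangle inequality would show that $z^i$ $2$-follows $z^k$, contrary to the selection. Consider a rollout from $q$ with scale $\delta$ and authority $U'+9\kappa\beta\delta$. The events that it $1$-follows the various $z^i$ are thus disjoint. By Lemma~\ref{lem:smallball}, each has probability at least $e^{-\ell(U',\delta)}$. The selection therefore stops after at most $e^{\ell(U',\delta)}$ stages.

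(ii) Let $\mathcal N(\delta)$ be the least number of balls of radius $\delta$ that cover $\mathcal R$. Then $\mathcal N(2R)=1$. Every point of $\mathcal R$ other than $x_0$ is the endpoint of a $\bar U$-segment of duration $\tau$ that starts in $\mathcal R$. Apply (i) at each center of a cover by $\delta$-balls. The endpoints of the selected segments of duration $\tau$, together with $x_0$, are centers of a cover by $\delta/4$-balls. Hence
\[
\mathcal N(\delta/4)\le1+e^{\ell(\bar U,\delta)}\mathcal N(\delta),\qquad\epsilon/240\le\delta\le2R .
\]
Use this at the scales $\delta_i=2R\,4^{-i}$, $0\le i\le i^\ast$, where $i^\ast$ is the first index with $\delta_{i^\ast}\le\delta_\ast$. Then $\delta_{i^\ast}>\epsilon/240$, $i^\ast+1\le C\log(R/\epsilon)$ and $\sum_i\delta_i^{-2}\le C\epsilon^{-2}$. Therefore
\[
\log\mathcal N(\delta_\ast/4)\le\sum_{i=0}^{i^\ast}\big(\log2+\ell(\bar U,\delta_i)\big)\le CH .\qedhere
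\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:roadmap}]
Throughout the proof, $\delta=\delta_\ast$. Since $H\ge\log2$, absolute factors can be absorbed in $e^{CH}$.

(i) All edges lie in $\Ball_{2R}$, because the follower moves by $\OL(\theta)$ in one step. Each new vertex is the exact endpoint of an edge of duration $\tau$ that leaves an earlier vertex. By induction, all vertices belong to $\mathcal R$. They are more than $\delta/2$ apart, so each ball in Lemma~\ref{lem:cover}(ii) contains at most one. Their number is thus at most $V:=\mathcal N(\delta/4)\le e^{CH}$, and there are at most $VN$ edges.

(ii) Write $\ell=\ell(U,\delta)\le CH$, and note that $\bar U\ge U+9\kappa\beta\delta$. Condition on the history up to the moment a vertex $q$ is processed. Let $z^i$ be the $U$-segments selected for $q$ in Lemma~\ref{lem:cover}(i). By Lemma~\ref{lem:smallball}, the probability that some $z^i$ is $1$-followed by none of the $N$ rollouts is at most $e^\ell\exp(-Ne^{-\ell})$. At most $V$ vertices are processed. For $C_2$ large enough,
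\[
N\ge e^\ell\big(\ell+\log V+\log(1/\eta)\big),
\]
so with probability at least $1-\eta$ no such failure occurs. On this event, for every vertex $q$, each $U$-segment starting in $\Omega(\delta,q)$ is $3$-followed by a rollout from $q$.

Now let $x^\star$ be any plan. Extend it with zero input up to the next sample time, which keeps it in $\Ball_{R+\delta}$, and split it into segments at the multiples of $\tau$. Suppose that a segment starts within $\delta$ of a vertex $q$, as the first one does. Some rollout from $q$ stays within $15\delta=\epsilon/4$ of this segment. It therefore remains in $\Ball_{3R/2}$ and is not cut while the segment lasts. If the segment has duration $\tau$, the head of the edge is within $3\delta/8+\delta/2<\delta$ of the end of the segment. Induction produces the required path.

(iii) On any step, the input $v$ of $\pi$ has norm at most $\bar U$. The true state follows the nominal dynamics with the measurable input $u+h$. Let $\bar h$ be the mean of $h$ over the step. If $d(\pi(t_j),x(t_j))\le\epsilon$, then $\norm p\le\beta\epsilon$, and
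\[
p^\top(u+\bar h-v)+\kappa\norm p^2\le\norm p\big(-A+\Delta_h+\bar U+\kappa\beta\epsilon\big)=0 .
\]
By Lemma~\ref{lem:step}, the energy $E_j=\En(\pi(t_j),x(t_j))$ then obeys
\[
E_{j+1}\le(1-2\lambda\theta)E_j+\OL(\theta^{3/2})
\]
along an edge. Suppose the distance at the start of the edge is at most $\delta$, and measure time from that start. Induction on $j$ gives
\[
\sqrt{E_j}\le e^{-\lambda t_j}\delta+\delta/4<\epsilon .
\]
Between sample times the distance is at most $2\delta<\epsilon/4$. After the jump to the next edge it is at most $e^{-5}\delta+\delta/4+\delta/2<\delta$. The initial distance is zero, so the claim follows by induction over the edges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:planner}]
Call a sample point $y$ of an edge \emph{free} if $\Omega(\epsilon/2,y)\subset\mathcal X$, and a \emph{target} if $\Omega(\epsilon/2,y)\subset\mathcal G$. Use breadth-first search to find a path of least duration whose sample points are all free and whose last point is a target. If there is one, return its duration and the law of Theorem~\ref{thm:roadmap}(iii). Otherwise report that no plan has clearance $\epsilon$.

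Under a returned law, the state is always within $\epsilon/4+\OL(\theta)\le\epsilon/2$ of a free point, and it ends within $\epsilon/4$ of a target. Thus the law is correct.

Conversely, suppose that a plan on $[0,T]$ has clearance $\epsilon$ and that the event in Theorem~\ref{thm:roadmap}(ii) occurs. Stop the corresponding path at the last sample time not exceeding $T$. All of its sample points are free. Its endpoint is within $\epsilon/4+\OL(\theta)\le\epsilon/2$ of $x^\star(T)$, and is therefore a target. The search thus returns a path of duration at most $T$.

Each edge requires at most $2J$ one-step simulations and $2(J+1)$ queries. It requires at most $C(J+V)$ geodesic computations, including those that determine its head. There are at most $VN$ edges, which gives the stated count.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:library}]
In the definitions of a $U'$-segment and of $\mathcal R$, let the input on each window be a library signal plus a term of norm at most $U'$ and $\bar U$, respectively. In Lemma~\ref{lem:smallball}, condition on the rollout choosing the same signal as $z$, which has probability $1/L$. Inequality~\eqref{eq:step} involves only the difference of the two inputs, so this signal cancels. The proof then applies with $\bar u_j$ the mean of the remaining term, and $\ell$ increases by $\log L$.

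The signal also cancels in the proof of Theorem~\ref{thm:roadmap}(iii). In the proof of part (ii), extend the plan by its current library signal instead of by zero. All other steps are unchanged, and $H$ is replaced by $H+\log L\,\log(R/\epsilon)$. For $U=0$ the first term of $H$ is $D^2$, which gives the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mu=\beta U/(\lambda\epsilon)$. The hypotheses give $H\le4\mu^2+2D\log(R/\epsilon)$. If $\mu<9$, use the system of Section~\ref{sec:int}. Otherwise use whichever of the systems of Sections~\ref{sec:osc} and~\ref{sec:int} gives more endpoints. In both cases we obtain $W\ge\max\{9,e^{cH}\}$ plans of a common duration $T$ that stay in $\Ball_{R-\epsilon}$ and whose endpoints $x^1,\dots,x^W$ are more than $2\epsilon$ apart.

(i) Take $\mathcal X=\Ball_R$ and $\mathcal G=\Omega(\epsilon,x^i)$, with $i$ uniformly random. Each instance has a plan with clearance $\epsilon$, and the $W$ possible goals are disjoint. Fix the random choices of an algorithm that makes at most $Q$ queries, and consider the run in which every goal query is answered negatively. Each query has a positive answer for at most one $i$, so at least $W-Q$ instances produce this run. A law and time returned in this run give a final state that lies in at most one goal. The success probability, averaged over $i$, is therefore at most $(Q+1)/W$. Hence $Q\ge W/2-1\ge\sqrt W$.

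(ii) At time $T$, all paths are at the same phase of their current edge, so each edge determines at most one position. No position is within $\epsilon/4$ of two of the points $x^i$. The roadmap thus has at least $W$ edges.
\end{proof}

\end{document}
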